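\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathbb G}
\newcommand{\D}{\mathbb D}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\title{Existence of Exactly Parameter--Free Goodness--of--Fit Tests\\ for the Generalized Gamma Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.} We prove that the generalized gamma family, with all three parameters unknown, admits exact tests of fit, although neither invariance nor sufficiency removes its parameters. Every asymptotically valid test that is, in the limit, a function of the efficiently estimated empirical process has a randomized version with an exactly uniform p--value, for every sample size and parameter value. This includes the min--characteristic function test. The exact version keeps the asymptotic local power of the original test. It is consistent against every alternative with an almost everywhere positive density on $(0,\infty)$, except the lognormal laws, which no exact test can detect. The proof rests on a regularity estimate for linear combinations of null densities. It establishes existence and does not supply a numerical procedure.

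\medskip\noindent{\it Keywords.} Generalized gamma distribution; Goodness--of--fit test; min--characteristic function; Similar tests; Unbiased estimators of zero}

\section{Introduction}

The min--characteristic function (minCF) $t\mapsto\E\min\{1,tX\}$ of Falk and Stupfler (2021) determines the law of a positive random variable $X$. Meintanis, Milo\v sevi\'c and Jim\'enez--Gamero (2023) use it to build goodness--of--fit (GOF) tests for distribution functions of the form $F_0((x/c)^\varphi)$, such as the Weibull, the Pareto and the Fr\'echet. Once the data are standardized, the null law of their statistic is free of $(c,\varphi)$ in finite samples, so no bootstrap is needed. These authors, and Matsui and Meintanis (2023), point to larger families, among them the generalized gamma. There $F_0$ carries a further shape parameter $\xi$, which standardization does not remove.

This raises the question whether any nontrivial parameter--free test exists when $\xi$ is unknown. The known routes to exact tests do not answer it. Invariance (David and Johnson, 1948) needs a transitive group. Conditioning works for the gamma family (Lockhart et al., 2007), but here the likelihood involves $\sum_jX_j^\varphi$ for every $\varphi$, so the order statistic is minimal sufficient. The methods of Wijsman (1958) and Linnik (1968) need an exponential family of finite order. Nor is a positive answer automatic. Mattner (1996) shows that the order statistic is generically complete, even in smooth parametric models, and in such a model exact tests have trivial power. The procedures available for the generalized gamma family have approximate level only; see Khmaladze (1981), Barber and Janson (2022), and Desgagn\'e and Ouimet (2025).

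In this paper we show that exact randomized tests exist for this family and that they cost no asymptotic local power. To our knowledge, even the existence of one nontrivial exact test was unknown. Section 2 states the null hypothesis and describes the tests to be made exact. Section 3 reduces the problem, for any family with densities, to finding enough bounded unbiased estimators of zero. Section 4 provides these estimators for the generalized gamma family, which is the main step. Exactness, local power and consistency are presented in Section 5, and Section 6 concludes. The proofs are in the Appendix.

\section{Goodness--of--fit tests}

Let $X_1,X_2,\dots$ be independent copies of $X>0$. The null hypothesis $\Upsilon_0$ is that $X$ has density
\begin{equation}\label{gg}
f_\vartheta(x)=\frac{|\varphi|\,x^{\varphi\xi-1}}{c^{\varphi\xi}\,\Gamma(\xi)}\,e^{-(x/c)^\varphi},\qquad x>0,
\end{equation}
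for some $\vartheta=(c,\varphi,\xi)$ with $c,\xi>0$ and $\varphi\ne0$ (Stacy and Mihram, 1965). The case $\xi=1$ gives the Weibull and Fr\'echet laws, and $\varphi=\pm1$ gives the gamma and inverse gamma laws. The lognormal laws (Prentice, 1974) and the Pareto laws ($\varphi\to-\infty$ with $\varphi\xi$ fixed) are limits in total variation.

Write $P_\vartheta$ for the law \eqref{gg} and $L^2_0(P_\vartheta)$ for the square integrable functions of mean zero. Let $\mathcal S_\vartheta^\perp$ be the orthogonal complement in $L_0^2(P_\vartheta)$ of the three components of the score $s_\vartheta$. Put $\G_n\psi=n^{-1/2}\sum_{j\le n}\psi(X_j)$, and let $\G$ be the centred Gaussian process on $L_0^2(P_\vartheta)$ whose covariance is the inner product. We identify a test with its p--value $\widehat p_n=\widehat p_n(X_1,\dots,X_n)\in[0,1]$.

\begin{dfn}
Let $\mathcal E$ be a closed subspace of $L_0^2(P_\vartheta)$. The sequence $\widehat p_n$ is {\it $\mathcal E$--regular at $\vartheta$} if there is a uniform variable $U$, measurable with respect to $(\G\psi)_{\psi\in\mathcal E}$, such that under $P_\vartheta$
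\[
(\widehat p_n,\G_n\psi_1,\dots,\G_n\psi_k)\stackrel{\mathcal D}{\longrightarrow}(U,\G\psi_1,\dots,\G\psi_k)
\]
for all $k$ and $\psi_1,\dots,\psi_k\in\mathcal E$. It is {\it regular at $\vartheta$} if this holds with $\mathcal E=\mathcal S_\vartheta^\perp$.
\end{dfn}

Thus a regular test is asymptotically valid and is, in the limit, a function of the empirical process with efficiently estimated parameters. As an example, put $\widehat Y_j=(X_j/\widehat c_n)^{\widehat\varphi_n}$, let $\psi_\xi$ be the minCF of the standard gamma law with shape $\xi$, and consider
\[
\mathcal T_{n,w}=n\int_0^\infty\Big(\frac1n\sum_{j=1}^n\min\{1,t\widehat Y_j\}-\psi_{\widehat\xi_n}(t)\Big)^2w(t)\,dt .
\]

\begin{ass}\label{eff}
The weight $w$ is positive and integrable. Under $P_\vartheta$ we have $\sqrt n(\widehat\vartheta_n-\vartheta)=I_\vartheta^{-1}\G_ns_\vartheta+o_{\mathsf P}(1)$, where $I_\vartheta$ is the Fisher information.
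\end{ass}

\begin{prop}\label{mincf}
Under Assumption \ref{eff}, $\mathcal T_{n,w}$ has a continuous limit distribution function $H_\vartheta$, and $\widehat p_n=1-H_{\widehat\vartheta_n}(\mathcal T_{n,w})$ is regular at $\vartheta$.
\end{prop}

\section{Calibration based on unbiased estimators of zero}

In this section $\{P_\vartheta\}$ is any family of laws with Lebesgue densities. Let $\mathcal H$ be the set of bounded measurable functions $h$, of any finite number $r$ of arguments, such that $\E_\vartheta h(X_1,\dots,X_r)=0$ for all $\vartheta$. Let $\mathcal E_\vartheta$ be the closure in $L_0^2(P_\vartheta)$ of the linear space of projections
\[
\dot h_\vartheta(x)=\sum_{j=1}^r\E_\vartheta\{h(X_1,\dots,X_r)\mid X_j=x\},\qquad h\in\mathcal H .
\]
Below, $V$ is a uniform variable independent of the data.

\begin{prop}\label{cal}
For any sequence $\widehat p_n$ there are statistics $p_n=p_n(X_1,\dots,X_n,V)$ such that:
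\begin{itemize}
\item[(a)] $p_n$ is uniform on $(0,1)$ under $P_\vartheta$, for all $n$ and $\vartheta$;
\item[(b)] $p_n-\widehat p_n\to0$ in $P_\vartheta$--probability at each $\vartheta$ where $\widehat p_n$ is $\mathcal E_\vartheta$--regular;
\item[(c)] $p_n\to0$ in probability under each law with a density for which some $h\in\mathcal H$ has nonzero mean.
\end{itemize}
\end{prop}

\begin{rem}
The proof tracks the given test by a bounded martingale. This idea comes from testing by betting; see Waudby-Smith and Ramdas (2024), Koning and van Meer (2025), and Martinez-Taboada and Ramdas (2026). The proposition has no content unless $\mathcal H$ is large. If the order statistic is boundedly complete for every sample size, then $\mathcal E_\vartheta=\{0\}$.
\end{rem}

\section{Unbiased estimators of zero for the generalized gamma family}

One would first look for a polynomial identity between the moments of $\log X$, but there is none. At $c=\varphi=1$ the cumulants are the derivatives of $\log\Gamma(\xi)$, and these are algebraically independent by H\"older's theorem. What is available is a differential equation. The log--density of $\log X$ has the form $\ell(y)=\alpha y-\gamma e^{\varphi y}+\text{const}$, so that
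\begin{equation}\label{ode}
\ell''\ell''''=(\ell''')^2 .
\end{equation}
This is a linear constraint on the joint density at points where six observations coincide. Such points have probability zero, so the constraint need not survive limits in $L^1$. The next theorem implies that it does survive, after integration over location and scale.

Let $H=\{z\in\R^r:\sum_j z_j=0\}$, let $\mathbb S$ be its unit sphere, and put $M_z(b)=r^{-1}\sum_je^{bz_j}$. For $N\in\C$ with $\Re N>0$, let $\mathcal U_N$ be the linear span of the functions
\[
z\mapsto\int_0^\infty M_z(\pm b)^{-\zeta}\,b^{N-1}db,\qquad \Re\zeta>0 .
\]
For $N=r-1$ and $\zeta=r\xi$ these are, up to constants, the null densities of the standardized sample of logarithms.

\begin{thm}\label{est}
There exist an integer $r$, a point $z^*\in H$ with twelve equal coordinates, and a ball $Z^*\subset H\setminus\{0\}$ centred at $z^*$, with the following property. For every $N$ with $\Re N>0$ and every $j\ge0$ there is a constant $C$ such that
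\[
\|u\|_{C^j(Z^*)}\le C\int_{\mathbb S}|u|\qquad\text{for all }u\in\mathcal U_N .
\]
\end{thm}

In the proof, $u(z)$ is written as a contour integral of a fixed holomorphic function $G$ against a kernel built from the inverse of $\log M_z$. Each complex zero of $M_z$ creates a branch point of this inverse, and near a branch point the integral measures the size of $G$. We construct samples $z$ whose branch points trace the entire boundary of a neighbourhood of the real axis. These samples control $G$, and $G$ in turn controls $u$ near $z^*$.

Duality then yields as many estimators of zero as the scores allow.

\begin{thm}\label{zero}
For the family \eqref{gg} the following hold.
\begin{itemize}
\item[(a)] $\mathcal E_\vartheta=\mathcal S_\vartheta^\perp$ for every $\vartheta$.
\item[(b)] If $X$ has an almost everywhere positive density on $(0,\infty)$ and every $h\in\mathcal H$ has mean zero, then $X$ satisfies $\Upsilon_0$ or is lognormal.
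\end{itemize}
\end{thm}

\section{Exact null distribution and consistency of the test}

\begin{thm}\label{main}
Let $\widehat p_n$ be any sequence of p--values for $\Upsilon_0$. There are randomized p--values $p_n=p_n(X_1,\dots,X_n,V)$ with the following properties.
\begin{itemize}
\item[(a)] $\mathsf P_\vartheta(p_n\le\alpha)=\alpha$ for all $n\ge1$, all $\alpha\in(0,1)$ and all $\vartheta=(c,\varphi,\xi)$.
\item[(b)] If $\widehat p_n$ is regular at $\vartheta$, then $p_n-\widehat p_n\to0$ in probability under $P_\vartheta$ and under every contiguous sequence of alternatives. Along such a sequence, the difference between the powers of the two tests tends to zero at every level.
\item[(c)] If $X$ has an almost everywhere positive density on $(0,\infty)$ that is neither of the form \eqref{gg} nor lognormal, then $p_n\to0$ in probability.
\end{itemize}
In particular, (b) applies to the minCF test under Assumption \ref{eff}.
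\end{thm}

\begin{rem}
Property (a) passes to limits in total variation. Hence $p_n$ is also uniform under the lognormal and Pareto laws, and the lognormal exception in (c) cannot be avoided.
\end{rem}

\begin{rem}
Suppose that $\widehat p_n$ is regular at every $\vartheta$ and invariant under $x\mapsto ax^{1/b}$, $a,b>0$. Then $p_n$ may be taken invariant as well. It suffices to apply $p_{n-2}$ to the variables $(X_j/X_n)^{1/|\log(X_{n-1}/X_n)|}$, $j\le n-2$, and to argue conditionally on $(X_{n-1},X_n)$.
\end{rem}

\section{Conclusion and outlook}

Parameter--free testing extends from the Weibull and Fr\'echet families to the generalized gamma family with unknown shape, and it costs no asymptotic local power. The result has three limitations. First, it is an existence theorem. The estimators of zero come from the Hahn--Banach theorem, $r$ is not made explicit, and for small $n$ the construction returns $p_n=V$. Second, the tests are randomized, although for a regular test the effect of $V$ vanishes in the limit. Third, consistency is proved only against alternatives with positive densities.

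It would be useful to find explicit estimators of zero and the least possible $r$. Proposition \ref{cal} applies to any family with densities, but Theorem \ref{est} relies on the form \eqref{gg}, and we leave the exponentiated Weibull family open.

\section{Appendix}

Notation introduced in a proof is local to that proof. Constants $C$ may change from line to line.

\bigskip\noindent{\sc Proof of Proposition \ref{mincf}:}
Let $\Pi$ be the orthogonal projection of $L^2(P_\vartheta)$ onto $\mathcal S_\vartheta^\perp$, and let $\alpha_n=\sqrt n(F_n-F_{\widehat\vartheta_n})$ be the estimated empirical process. By Assumption \ref{eff}, $\alpha_n(x)=\G_n\Pi 1_{(0,x]}+o_{\mathsf P}(1)$ uniformly in $x$. Hence $\alpha_n$ converges weakly in the supremum norm, jointly with any finite set of $\G_n\psi$, to the continuous process $\G\Pi1_{(0,x]}$ (Durbin, 1973; van der Vaart, 1998, Theorem 19.23).

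The function $g_{t,\vartheta}(x)=\min\{1,t(x/c)^\varphi\}$ is monotone with total variation one, and it is continuous in $\vartheta$. Integration by parts and the continuous mapping theorem give
\[
\mathcal T_{n,w}=\int\Big(\int\alpha_n\,dg_{t,\widehat\vartheta_n}\Big)^2w(t)\,dt\stackrel{\mathcal D}{\longrightarrow}\mathcal T=\int(\G\Pi g_{t,\vartheta})^2w(t)\,dt ,
\]
again jointly. Since $g_{t,\vartheta}$ has a kink and the scores are smooth, $\Pi g_{t,\vartheta}\neq0$. So $\mathcal T$ is a nonzero weighted sum of independent $\chi^2_1$ variables, and its distribution function $H_\vartheta$ is continuous. The covariance of $t\mapsto\G\Pi g_{t,\vartheta}$ is bounded and continuous in $\vartheta$. Hence $H_{\widehat\vartheta_n}\to H_\vartheta$ uniformly, in probability. Take $U=1-H_\vartheta(\mathcal T)$. \qed

\bigskip\noindent{\sc Proof of Proposition \ref{cal}:}
For each $r$ choose a countable weak$^*$ dense subset of the unit ball of $\mathcal H\cap L^\infty(\R^r)$. Let $\mathcal H_0$ be the rational span of all these sets. An integrable function that annihilates $\mathcal H_0\cap L^\infty(\R^r)$ also annihilates $\mathcal H\cap L^\infty(\R^r)$. Applying this to $\sum_jg(x_j)\prod_lf_\vartheta(x_l)$ shows that $\{\dot h_\vartheta:h\in\mathcal H_0\}$ is dense in $\mathcal E_\vartheta$. Likewise, in (c) we may take $h\in\mathcal H_0$.

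\step{Step 1: a countable set of exact p--values.}
A {\it design} $D$ consists of an integer $K\ge2$, finitely many $h_\nu\in\mathcal H_0$, vectors $c_\nu\in(\mathbb Q+i\mathbb Q)^K$ with zero sum, and a block length $B$ not less than the number of arguments of any $h_\nu$. Split a sample of size $k$ into $\lfloor k/B\rfloor$ blocks. Let $W_l(h)$ be $Bk^{-1/2}$ times the U--statistic of $h$ in block $l$. Using the products of McLeish (1974), put
\[
Q_j=K^{-1}\one+\Re\sum_\nu c_\nu\Big\{\prod_{l\le j}(1+iW_l(h_\nu))-1\Big\},\qquad j\le\lfloor k/B\rfloor ,
\]
and call the last value $Q$. This is a martingale under every $P_\vartheta$, and its coordinates sum to one. It is bounded by a constant $C_D$, and its increments are at most $C_Dk^{-1/2}$. Suppose $k$ is so large that the increments are at most $K^{-2}/2$.

Let $\Delta$ be the set of probability vectors with all coordinates at least $K^{-2}$. Let $\tau$ be the first $j$ with $\dist(Q_j,\Delta)\ge K^{-2}/2$, or the last index if there is none. Then $Q_\tau$ is a probability vector with mean $K^{-1}\one$. Let $q(x,\cdot)$ be the quantile function of the histogram that puts mass $x_i$ on $((i-1)/K,i/K]$. It follows that $p_k^D=q(Q_\tau,V)$ is exactly uniform.

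Let $\widetilde p_k^D=q(\widetilde Q,V)$, where $\widetilde Q$ is the point of $\Delta$ nearest to $Q$, and define
\[
R_D(k)=\E_\vartheta\{|\widetilde p^D_k-\widehat p_k|+3K^2\dist(Q,\Delta)\}.
\]
The process $\dist(Q_j,\Delta)$ is a submartingale, and $\E|q(x,V)-q(x',V)|\le\sqrt K\,|x-x'|$. Doob's inequality therefore gives $\E_\vartheta|p_k^D-\widehat p_k|\le R_D(k)$.

\step{Step 2: approximation.}
We have
\begin{equation}\label{prod}
\prod_l(1+iW_l)=\exp\Big\{i\sum_lW_l+\tfrac12\sum_lW_l^2+O(k^{-1/2})\Big\}.
\end{equation}
By the decomposition of Hoeffding (1948), as $k\to\infty$,
\[
\E_\vartheta\Big(\sum_lW_l(h)-\G_k\dot h_\vartheta\Big)^2\le C/B+o(1),\qquad \sum_lW_l(h)^2=\|\dot h_\vartheta\|^2+O(1/B)+o_{\mathsf P}(1).
\]
The second moment of \eqref{prod} is bounded uniformly in $B$ and $k$. So if $k\to\infty$ and then $B\to\infty$, the $L^1$ distance between \eqref{prod} and $\exp(i\G_k\dot h_\vartheta+\|\dot h_\vartheta\|^2/2)$ tends to zero.

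Suppose $\widehat p_n$ is $\mathcal E_\vartheta$--regular. Let $x(u)=K^{-2}\one+(1-K^{-1})e_{\lceil Ku\rceil}\in\Delta$, where the $e_i$ are the unit vectors and $e_0=e_1$. Then $\E x(U)=K^{-1}\one$ and $\E|q(x(u),V)-u|\le2/K$. The variables $\exp(i\G\dot h_\vartheta+\|\dot h_\vartheta\|^2/2)$, $h\in\mathcal H_0$, have mean one. By uniqueness of Fourier transforms, their span is dense among the square integrable functions of $(\G\psi)_{\psi\in\mathcal E_\vartheta}$. For fixed $K$ we can therefore choose $c_\nu,h_\nu$, and then $B$, to make $\limsup_k\E_\vartheta|Q-x(\widehat p_k)|$ as small as we wish. Hence
\begin{equation}\label{inf}
\inf_D\limsup_kR_D(k)=0 .
\end{equation}

\step{Step 3: choice of the design.}
Define $R_{D,D'}(k)$ like $R_D(k)$, with $\widetilde p_k^{D'}$ in place of $\widehat p_k$. Then $|R_{D,D'}-R_D|\le R_{D'}$. By \eqref{prod}, and the central limit theorem and law of large numbers for bounded summands, $R_{D,D'}(k)$ converges as $k\to\infty$, uniformly in $\vartheta$.

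Enumerate the designs, and also the elements $h_1,h_2,\dots$ of $\mathcal H_0$ that are bounded by one. Let $J_k\le\sqrt k$ tend to infinity so slowly that the following hold for the first $J_k$ items of both lists:
\begin{itemize}
\item Step 1 applies at every sample size $k'\ge k$, and $|R_{D,D'}(k')-R_{D,D'}(k)|\le1/J_k$ for all $\vartheta$;
\item the suprema of the variables defining $R_D(k)$ sum to at most $k^{1/4}$;
\item each $h_j$ has at most $k^{1/4}$ arguments.
\end{itemize}
Put $k=\lfloor n^{1/3}\rfloor$ and $n'=n-k^2$, and use the last $k^2$ observations as a pilot sample. If $n$ is too small for these choices, set $p_n=V$. Estimate each $R_D(k)$ by an average over $k$ pilot batches of size $k$, integrating out $V$. Let $\widehat D$ minimize the estimate among the first $J_k$ designs. Let $\bar h_j$ be the pilot average of $h_j$ over disjoint groups of observations. By Chebyshev's inequality, the estimates of $R_D(k)$ are uniformly consistent over these designs, and $\max_{j\le J_k}|\bar h_j-\E h_j|\le k^{-1/2}$ with probability tending to one.

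If $\max_{j\le J_k}\bar h_j\le k^{-1/2}$, put $p_n=p_{n'}^{\widehat D}$. Otherwise let $h$ attain the maximum. Evaluate $h$ on disjoint groups of the first $n'$ observations, and for each group use $V$ to toss a coin with success probability $(1+h)/2$. Let $p_n$ be the randomized upper--tail p--value for the hypothesis that the coins are fair. In both cases $p_n$ is uniform under $P_\vartheta$ given the pilot sample, which proves (a).

In the setting of (c), with probability tending to one the second case occurs and the selected $h$ has mean bounded away from zero. This proves (c).

Under $P_\vartheta$ the first case occurs with probability tending to one. For any fixed design $D$,
\begin{align*}
R_{\widehat D}(n')&\le R_{\widehat D,D}(k)+R_D(n')+o(1)\\
&\le R_{\widehat D}(k)+R_D(k)+R_D(n')+o(1)\le2R_D(k)+R_D(n')+o_{\mathsf P}(1).
\end{align*}
So $p_n-\widehat p_{n'}\to0$ in probability, by \eqref{inf}. Finally $n'/n\to1$, and \eqref{prod} gives $\widetilde p^D_{n'}-\widetilde p^D_n\to0$ in probability for each $D$. By \eqref{inf} again, $\widehat p_{n'}-\widehat p_n\to0$ in probability. This proves (b). \qed

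\bigskip\noindent{\sc Proof of Theorem \ref{est}:}
Steps 1--4 represent $u$ by a contour integral. Steps 5--7 estimate it by rescaling and normal families, in the spirit of Zalcman (1975).

\step{Step 1: a neighbourhood of the real axis.}
Let $\lambda(\beta)=\log\cosh\beta$ on $\C\setminus\{iy:|y|\ge\pi/2\}$. It maps the right half--plane conformally onto the plane slit along the rays $(-\infty,0]+ik\pi$, $k\in\mathbb Z$. For $0\le\eta\le1/10$ put
\[
\Omega_\eta=\{\beta:|\Im\lambda(\beta)|<(1+\eta)(\Re\lambda(\beta)+1+\eta)\},\qquad\Omega=\Omega_0 .
\]
Thus $\Omega_\eta$ is a double cover of a sector, branched at $0$, and $\sqrt\lambda$ is a conformal coordinate on it. It is simply connected, contains $\R$, and is symmetric in both axes. As $R\to\infty$, $\Omega_\eta/R$ tends to the double sector $|\Im t|<(1+\eta)|\Re t|$.

Every vertical line meets $\overline\Omega$ in one segment, and meets $\partial\Omega$ only at the ends of that segment. This is clear for the imaginary axis. For $\beta=x+iy$ with $x,y>0$,
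\[
\partial_y(\Im\lambda-\Re\lambda)=\frac{\sinh2x+\sin2y}{\cosh2x+\cos2y}.
\]
This is positive unless $y>\pi/2$ and $\sinh2x\le1$. In that case $\Im\lambda-\Re\lambda\ge\pi/2-\log\cosh x>1$. So the level $1$ is crossed only upwards.

\step{Step 2: vectors with prescribed zeros.}
We claim that there are an integer $q\ge3$ and constants $\eta,\delta_1,C>0$ with the following property. Let $\rho_0\in\partial\Omega$ lie in the closed first quadrant, and put $R=|\rho_0|$. For $|\rho-\rho_0|\le\delta_1R$ there is a vector $v=v(\rho)\in\R^q$ with zero sum, whose coordinates are at most $C/R$ in modulus and at least $1/(CR)$ apart, such that
\begin{equation}\label{fac}
M_v(b)=(1-b/\rho)(1-b/\bar\rho)\,e^{a(b)},\qquad|a(b)|\le C(1+|b|/R),\qquad b\in\Omega_\eta ,
\end{equation}
with $a$ holomorphic. Moreover $Rv$, and $a(b)$ for $|b|\le2R$, are $C$--Lipschitz functions of $\rho/R$.

To see this, write $\rho_0=x+iy$ and $h=2\pi/(3y)$. The sum $\sum_{l=0}^2e^{-lhx}e^{lhb}$ has the simple zeros $x+iky$, $3\nmid k$. By Step 1, only $\rho_0$ and $\bar\rho_0$ lie in $\overline\Omega$. At $\rho_0$ the three terms are the cube roots of unity, so moving the exponents $h$ and $2h$ moves this zero in two independent real directions. By the implicit function theorem, we may replace the normalized weights by nearby rational numbers and still place the zero anywhere near $\rho_0$. After rescaling, the construction at the point $e^{i\pi/4}$ serves all large $\rho_0$, because its other zeros have slope at least $2$ in modulus. Hence finitely many sets of weights suffice. Let $q$ be their common denominator.

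Now split each exponent of weight $p/q$ into an arithmetic progression of $p$ exponents with a small step $\epsilon$. Readjust the position of the zero, and centre the resulting vector. For small $\eta$ this creates no further zeros in $\overline\Omega_\eta$. On bounded sets this follows from Rouch\'e's theorem. For large $|b|$ the extreme progression dominates, since $(1-e^{-p\epsilon b})/(1-e^{-\epsilon b})$ is bounded away from zero on $|\Im b|\le2\Re b$, uniformly in $\epsilon$. The stated bounds follow from compactness for $|b|\le CR$, and from the dominance of the extreme exponent for larger $|b|$. We call the vectors $v(\rho)$ {\it singular}, of scale $R$.

Next perturb a centred arithmetic progression slightly. This gives $v^*\in\R^q$, with zero sum and distinct coordinates, which is not a permutation of $-v^*$ and for which $M_{v^*}$ has no zero in $|\Im b|\le2|\Re b|$. For $R$ at least some $R^*$, the vectors $\pm v^*/R$ satisfy \eqref{fac} without the two linear factors. We call them {\it zero--free}, of scale $R$.

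\step{Step 3: inversion of $\log M_z$.}
Choose $\delta$ small relative to $\eta$, then $\eta'$ and $\delta_1$ small relative to $\delta$, then a large integer $m$, and finally a small $\delta_0$. Put $r=2^mq$. Let $[v]\in H$ list the numbers $\pm1\pm\dots\pm1+v_l$, with $m$ signs, so that $M_{[v]}=\cosh^m\cdot M_v$. Call a complex vector $z$ with zero sum {\it admissible}, of scale $R$, if $|z-[v]|<\delta_0/R$ for a vector $v$ of scale $R$ from Step 2. It is singular or zero--free according to $v$.

Let $z_+$ and $z_-$ be the coordinates of $z$ that correspond to the largest and smallest coordinates of $[v]$. Put $S_\pm(b)=\sum_je^{b(z_j-z_\pm)}$. The extreme coordinates are at least $1/(CR)$ away from the others. So on $\Omega_\eta\cap\{\pm\Re b\ge-1\}$ the sums $S_\pm$ differ from their values at $[v]$ by $O(\delta_0)$, uniformly. Those values are bounded away from zero except near $\rho$ and $\bar\rho$. By Rouch\'e's theorem and the choice of $\delta_0$, the function $M_z/\cosh^m$ again has the form \eqref{fac}, with a constant independent of $m$. Its two zeros, if present, depend holomorphically on $z$. We write $\rho(z)$ for the upper one.

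Let $k=\log(M_z/\cosh^m)$. It is defined on $\Omega_\eta$, slit from each zero along the curve on which $\Im\lambda$ is constant and $\Re\lambda$ decreases. For real $z$ and $\beta$, let $b_z(\beta)$ be the solution of $\log M_z(b)=m\lambda(\beta)$ that has the sign of $\beta$. The equation reads
\[
\sqrt{\lambda(b)}\,\{1+k(b)/(m\lambda(b))\}^{1/2}=\sqrt{\lambda(\beta)} .
\]
Write $\D_t=\{|\beta-\rho_0|<t\delta R\}$. Since $k(0)=k'(0)=0$, the ratio $k/\lambda$ is bounded outside $\D_1$ and its mirror image in $\R$. By Rouch\'e's theorem, $b_z(\beta)=\beta(1+O(1/m))$ extends, holomorphically in $(z,\beta)$, to all $\beta\in\Omega_{2\eta'}$ outside $\D_2$ and its mirror image. For zero--free $z$ it extends to all of $\Omega_{\eta/2}$.

For singular $z$, the function $X=m\{\lambda(b)-\lambda(\rho(z))\}$ is a conformal coordinate on $\D_8$ with nearly constant derivative. By \eqref{fac},
\[
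\log M_z=m\lambda(\rho(z))+X+\log\frac X{mR}+a_1(X),\qquad|X|\le R_1:=7\delta mR|\lambda'(\rho_0)| ,
\]
where $a_1$ is holomorphic and bounded independently of $m$. We seek $x=Xe^{\theta(X)}$ and a constant $c_1$ such that $X+\log X+a_1(X)=x+\log x+c_1$. This holds if
\[
\theta(X)=\frac{\Phi_\theta(X)-\Phi_\theta(-1)}{X+1},\qquad c_1=\Phi_\theta(-1),\qquad\text{where }\Phi_\theta=a_1-X(e^\theta-1-\theta).
\]
By the maximum principle, the right side of the first equation is a contraction on a ball $\|\theta\|_\infty\le C/R_1$, when $m$ is large. So $\theta$ exists, $x-X$ and $c_1$ are bounded, and $c_1$ is a Lipschitz function of $a_1$.

We use the Wright function $\omega(t)$, defined by $\omega+\log\omega=t$. It maps the plane minus the two rays $(-\infty,-1]\pm i\pi$ conformally onto $\C\setminus(-\infty,0]$ (Corless and Jeffrey, 2002). In the variable $L=m\lambda(\beta)$, the solution $b_z$ is given on $\D_4$ by
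\begin{equation}\label{nf}
x=\omega(L-\sigma(z)-1-i\pi),\qquad k(b_z)=\log\frac{x}{mR}+a_2(x).
\end{equation}
Here $a_2=c_1+x-X$ is a bounded holomorphic function of $x$, and
\[
\sigma(z)=m\lambda(\rho(z))-\log(mR)+c_1-1-i\pi .
\]
Put $\nu=e^{3\pi i/4}$. Both cuts of \eqref{nf} lie in the quadrant $|\arg((L-\sigma(z))\bar\nu)|\le\pi/4$, which meets $\Omega_{2\eta'}$ only inside $\D_1$. The two constructions of $b_z$ agree where they overlap, by the uniqueness in Rouch\'e's theorem. So for real singular $z$, the function $b_z$ is holomorphic on $\Omega_{2\eta'}$ minus this quadrant and its mirror image, and $b_z/\beta$ is close to $1$ there.

We record two properties of the branch point $\sigma$. First, as a function of $m\lambda(\rho)$, the point $\sigma([v(\rho)])$ is the identity plus a term of size $O(\log(mR))$ with Lipschitz constant $O(1/(mR))$. This map therefore has a Lipschitz inverse on a disc of radius $mR/C$ about $m\lambda(\rho_0)$. Second, $\sigma$ is holomorphic in $z$. Cauchy's estimates show that it is $C_mR^2$--Lipschitz on $|z-[v]|\le\delta_0/(2R)$.

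\step{Step 4: the contour integral.}
From now on $m$ is fixed, and constants may depend on $m$ and $N$. Put $z^*=[v^*/R^*]$, which has twelve equal coordinates, and let $Z^*$ be the real ball of radius $\delta_0/(2R^*)$ about it. These choices do not depend on $N$.

Let $e_z(\beta)=(b_z(\beta)/\beta)^N$. Integration by parts shows that each $u\in\mathcal U_N$ has the form $u(z)=\int_\R e_z\,d\mu$, where $\mu$ has an exponentially decreasing density. For $\pm\Re\beta$ large, outside $\D_2$ and its mirror image,
\begin{equation}\label{far}
e_z(\beta)=(\pm z_\pm)^{-N}\Big(\frac{m\lambda(\beta)+\log r-\log S_\pm(b_z)}{\pm\beta}\Big)^N,\qquad|\log S_\pm(b_z)|\le Ce^{-|\beta|/(CR)} .
\end{equation}
The functions $(\pm z_\pm)^{-N}$ are linearly independent on $Z^*$, so we can choose $\chi_\pm\in C_c(Z^*)$ dual to them. Put
\[
\kappa_z=e_z-\sum_\pm(\pm z_\pm)^{-N}\int\chi_\pm(z')\,e_{z'}\,dz' .
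\]
The leading terms in \eqref{far} cancel. Hence on $\overline\Omega_{\eta'}$, outside $\D_3$ and its mirror image,
\begin{equation}\label{dec}
|\kappa_z(\beta)|+(1+|\beta|)|\kappa_z'(\beta)|\le C(1+|\beta|)^{-1}e^{-|\beta|/(CR)} .
\end{equation}

Let $\Lambda(L)=\Re((L+m)\bar\nu)$. The half--plane $\Lambda>0$ is disjoint from the sector $m\lambda(\overline\Omega)$. Let $Z$ consist of the real admissible $z$ that are zero--free or satisfy $\Lambda(\sigma(z))>0$, together with their negatives. This set is open, bounded, and bounded away from $0$. For $z\in Z$, the kernel $\kappa_z$ is holomorphic near $\overline\Omega_\epsilon$ for all small $\epsilon>0$.

Put $\phi_\pm(t)=t^{-1}\log\sum_le^{-t|v_l^*-v_\pm^*|}$, where $v^*_\pm$ are the extreme coordinates of $v^*$. Since $v^*$ is not symmetric, neither $\phi_++\phi_-$ nor $\phi_+-\phi_-$ vanishes identically. Their Mellin transforms therefore have only countably many zeros. Fix $A=r+1$ and a non--integer $B>r+1$ such that
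\begin{equation}\label{mel}
\int_0^\infty t^{B-1+iy}(\phi_+\pm\phi_-)(t)\,dt\ne0\qquad\text{for all }y\in\R .
\end{equation}
Let $\mathcal B$ be the space of holomorphic functions on $\C\setminus\overline\Omega$ with finite norm
\[
\|G\|=\sup_\beta|G(\beta)|\,\{\dist(\beta,\Omega)/|\beta|\}^A|\beta|^{-B}.
\]
For $G\in\mathcal B$ and $z\in Z$ define $TG(z)=\int_{\partial\Omega_\epsilon}G\,d\kappa_z$, with $\epsilon$ small. Let $\mathcal N$ be the set of $G$ with $TG=0$ almost everywhere on $Z$. We shall prove that
\begin{equation}\label{apriori}
\dist(G,\mathcal N)\le C\int_Z|TG|,\qquad G\in\mathcal B .
\end{equation}

This implies the theorem. Indeed, take $G(\beta)=-(2\pi i)^{-1}\int\log(\beta-t)\,d\mu(t)$, which lies in $\mathcal B$. Integration by parts and Cauchy's formula give
\[
TG(z)=u(z)-\sum_\pm(\pm z_\pm)^{-N}\int\chi_\pm u .
\]
As $u$ is homogeneous, both $\int_Z|TG|$ and $\|u-TG\|_{C^j(Z^*)}$ are at most $C\int_{\mathbb S}|u|$. By \eqref{dec} and Cauchy's estimates in $z$, we also have $\|TG\|_{C^j(Z^*)}\le C\dist(G,\mathcal N)$.

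\step{Step 5: compactness.}
Suppose \eqref{apriori} fails. Then there are $G_j$ with $\dist(G_j,\mathcal N)=1$, $\|G_j\|\le2$ and $\int_Z|TG_j|\to0$. We pass to subsequences freely. By Montel's theorem, $G_j\to G_\infty\in\mathcal B$ locally uniformly. Dominated convergence gives $TG_j\to TG_\infty$ pointwise, so $G_\infty\in\mathcal N$ by Fatou's lemma. Subtracting $G_\infty$, we may assume that $1\le\|G_j\|\le4$ and that $G_j\to0$ locally uniformly.

Choose $\beta_j$ at which the expression defining $\|G_j\|$ is at least $1/2$. These points leave every compact subset of $\C\setminus\overline\Omega$. So there are two cases, treated in Steps 6 and 7. In both we use the following consequence of $\int_Z|TG_j|\to0$.

\begin{itemize}
\item[($*$)] Suppose the balls with centres $z_j^0$ and bounded radii $\epsilon_j$ lie in $Z$. Then there are points $z_j=z_j^0+o(\epsilon_j)$ with $TG_j(z_j)=o(\epsilon_j^{-r})$.
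\end{itemize}

\step{Step 6: the case $R=|\beta_j|\to\infty$ with $\dist(\beta_j,\Omega)\ge R/C$.}
The functions $R^{-B}G_j(Rt)$ converge to some $\widehat G\not\equiv0$ on the two sectors $\pi/4<|\arg t|<3\pi/4$. On closed subsectors $|\widehat G|\le C|t|^B$. Fix $s>0$ and apply ($*$) at $[sv^*/R]$, with radius of order $1/R$. This gives $TG_j(z_j)=o(R^{B-1})$. By \eqref{far},
\[
R\,\kappa_{z_j}(Rt)\to-(Ns/m)\,\phi_\pm(\pm st),\qquad\pm\Re t>0 .
\]
Let $\Sigma_\pm$ be the right and left sectors of slope $1+\eta'$, and put $g=\widehat G'$. By \eqref{dec}, dominated convergence and integration by parts,
\begin{equation}\label{lim1}
\sum_\pm\int_{\partial\Sigma_\pm}g(t)\,\phi_\pm(\pm st)\,dt=0\qquad\text{for all }s>0 .
\end{equation}
Using $-v^*$ gives the same equation with $\phi_+$ and $\phi_-$ interchanged.

Both equations remain true if $g$ is replaced by $g_1(t)=\int g(te^{-y})e^{(B-1)y-y^2}dy$. Since the Gaussian is entire, the upper and lower parts of $g_1$ extend holomorphically across the two half--planes, with the bound $C|t|^{B-1}$. We may therefore collapse the contours in \eqref{lim1} onto $\R$. Let $j_\pm(t)$ be the jump of $g_1$ at $\pm t$, $t>0$. Adding and subtracting the two equations gives
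\[
\int_0^\infty(j_+\pm j_-)(t)\,(\phi_+\pm\phi_-)(st)\,dt=0\qquad\text{for all }s>0 .
\]
Wiener's theorem states that a bounded function is zero if its convolution with an integrable function having a zero--free Fourier transform is zero. We apply it in the variable $\log t$, using \eqref{mel}, and obtain $j_\pm=0$.

Thus $g_1$ is holomorphic on $\C\setminus\{0\}$ and bounded by $C|t|^{B-1}$. As $B$ is not an integer, all its Laurent coefficients vanish. Gaussian convolution is injective, so $g=0$. Then $|\widehat G|\le C|t|^B$ forces $\widehat G=0$, a contradiction.

\step{Step 7: the case $\dist(\beta_j,\Omega)/|\beta_j|\to0$.}
We take $\beta_j$ in the closed first quadrant. The other quadrants are handled by conjugation and by $z\mapsto-z$. Let $\rho_0$ be a nearest point of $\partial\Omega$ in that quadrant, and put
\[
R=|\rho_0|,\qquad L_j=m\lambda(\beta_j),\qquad d=\Lambda(L_j).
\]
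Since $\Im L_j\ge0$, the number $d$ is comparable with $\dist(\beta_j,\Omega)$, and so $d/R\to0$. We may assume that $d$ and $R$ converge in $[0,\infty]$.

On $\D_4$ write $L=L_j+dt$. As functions of $t$, the ratios $G_j/G_j(\beta_j)$ are bounded by $C(1+\Re(t\bar\nu))^{-A}$ for $\Re(t\bar\nu)>-1$. They converge on this half--plane to a function $\widehat G$ with the same bound and with $\widehat G(0)=1$. We may assume that the corresponding ratios formed from $\overline{G_j(\bar\beta)}$ converge too.

Fix $s\in\C$ with $|s|<1/10$. By Step 3 there is a vector $[v(\rho)]$ whose branch point is $L_j+ds$. Apply ($*$) there, with radius of order $d/R^2$. We obtain $z_j$ with $\sigma(z_j)=L_j+d(s+o(1))$ and
\begin{equation}\label{small}
TG_j(z_j)=o\big((R^2/d)^r\big)=o(E_j),\qquad E_j:=(R/d)^AR^{B-1}\min(1,\sqrt d).
\end{equation}

Let $W=\{t:|\arg(t\bar\nu+\frac12)|\le\pi/3\}$. The wedge $L_j+dW$ contains the singular quadrant of $z_j$. On its boundary, both $\Lambda(L)$ and the distance to that quadrant are at least $d(1+|t|)/C$. Deform the contour defining $TG_j(z_j)$ to the boundary of $\Omega_{\eta'}$ with this wedge and its mirror image removed.

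We next estimate $d\kappa_z/dL$, for $z=z_j$, on the part of the contour inside $\D_3$. Let $\beta(\cdot)$ be the local inverse of $m\lambda$. Then $e_z=\{\beta(L-k)/\beta(L)\}^N$, with $k=k(b_z)$ as in \eqref{nf}. The partial derivative of this expression in $k$ is of exact order $1/R$, and its partial derivative in $L$ is $O(|k|/R^2)$. By \eqref{far}, $e_z-\kappa_z=1+O(1/R)$ on $\D_4$, so its derivative is $O(R^{-2})$. By \eqref{nf}, $dk/dL=(1+xa_2'(x))/(1+x)$, where $a_2'=O(1/(mR))$.

Put $\tau=L-\sigma(z)$. We have $1+x\sim\sqrt{-2\tau}$ as $\tau\to0$ and $x\sim\tau$ as $\tau\to\infty$. On the contour, therefore,
\[
|x|\asymp1+|\tau|,\qquad|1+x|\asymp\max(|\tau|,|\tau|^{1/2}),\qquad|k|\le C+\big|\log(|x|/R)\big| .
\]
Hence $(1+|k|)|1+x|/R$ is bounded, and it tends to zero for fixed $t$. It follows that
\begin{equation}\label{der}
\frac{d\kappa_{z_j}}{dL}=\frac{\gamma_j(L)}{R\,(1+x)},
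\end{equation}
where $\gamma_j$ is uniformly bounded and $\gamma_j(L_j+dt)$ tends to a nonzero constant that depends on neither $t$ nor $s$. If $R\to\infty$, this is because $x/R\to0$ and $k/R\to0$. If $R$ stays bounded, it is because $x\to-1$, $|a_2'(-1)|<1/2$, and the vectors $z_j$ for different $s$ are within $O(d)$ of each other.

By \eqref{dec} and \eqref{der}, the part of the contour on $\partial\Omega_{\eta'}$ contributes $O(R^{B-1})=o(E_j)$. On $\partial W$, the function $d/\{\min(1,\sqrt d)(1+x)\}$ is bounded. It converges to a nonzero multiple of $J(t-s)$, where
\[
J(t)=t^{-1/2},\qquad J(t)=\frac1{1+\omega(d_0t-1-i\pi)},\qquad\text{or}\qquad J(t)=t^{-1},
\]
according as $d\to0$, $d\to d_0\in(0,\infty)$, or $d\to\infty$. Put
\[
I(s)=\int_{\partial W}\widehat G(t)J(t-s)\,dt=\int_{\partial W}\widehat G(t+s)J(t)\,dt .
\]
After division by $E_j$, the contribution of the wedge converges to a nonzero constant multiple of $I(s)$, by dominated convergence. In the same way, the contribution of the mirror wedge converges to an antiholomorphic function of $s$. By \eqref{small} the two limits sum to zero, so $I$ is constant. The second formula for $I$ extends it to the half--plane $\Re(s\bar\nu)>-1/10$, and it tends to zero as $\Re(s\bar\nu)\to\infty$. Thus $I\equiv0$.

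Being bounded on $\Re(t\bar\nu)\ge-3/4$, the function $\widehat G$ is a Laplace transform, $\widehat G(t)=\langle\Psi(y),e^{-yt\bar\nu}\rangle$, of a distribution $\Psi$ supported in $[0,\infty)$. Taking Fourier transforms in $I\equiv0$ along the line $\Re(s\bar\nu)=0$ gives $\widehat J\,\Psi=0$ on $(0,\infty)$, where
\[
\widehat J(y)=\int_{\partial W}e^{-yt\bar\nu}J(t)\,dt .
\]
This function has no zero for $y>0$. If $J=t^{-p}$, Hankel's formula shows that it is a nonzero multiple of $y^{p-1}$. In the remaining case put $\zeta=ye^{i\pi/4}/d_0$ and substitute $x=\omega(d_0t-1-i\pi)$. Up to a nonzero factor, $\widehat J(y)$ becomes the Hankel integral
\[
\int e^{\zeta x}x^{\zeta-1}dx=\frac{2\pi i\,\zeta^{-\zeta}}{\Gamma(1-\zeta)} ,
\]
which is nonzero because $\zeta$ is not real.

So $\Psi$ is supported at $0$, and $\widehat G$ is a polynomial. Its decay forces $\widehat G=0$, which contradicts $\widehat G(0)=1$. This proves \eqref{apriori}. \qed

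\bigskip\noindent{\sc Proof of Theorem \ref{zero}:}
We work with the logarithms of the data, and label the coordinates so that $z_1^*=\dots=z_{12}^*$. Put $D_{jl}=\partial_j-\partial_l$ and
\[
P=D_{56}^2(D_{12}^4-3D_{12}^2D_{34}^2)-4D_{12}^2D_{13}D_{45}^2D_{46}.
\]
This operator is tangent to $H$. For smooth $f$, let $\mathcal P(f)$ be the restriction of $Pf^{\otimes6}$ to the diagonal. If $f=e^\ell$, the ratios $f^{(k)}/f$ are related to the $\ell^{(k)}$ as moments are to cumulants. So on the diagonal, $D_{12}^2$, $D_{12}^2D_{13}$ and $D_{12}^4-3D_{12}^2D_{34}^2$ produce the factors $2\ell''$, $\ell'''$ and $2\ell''''$. Hence
\begin{equation}\label{P}
\mathcal P(f)=4f^6\{\ell''\ell''''-(\ell''')^2\}.
\end{equation}

Let $\mathcal V\subset L^1(\R^r)$ be the closed span of the null densities $f^{\otimes r}$. By the Hahn--Banach theorem, $F\in L^1(\R^r)$ lies in $\mathcal V$ if it annihilates every $h\in\mathcal H$ with $r$ arguments. For real $t,\tau$ define
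\[
F_{t,\tau}(z)=\int_0^\infty\!\!\int_\R F(a\one+bz)\,e^{ita}\,b^{r-2+i\tau}\,da\,db .
\]
Polar coordinates give $\int_{\mathbb S}|F_{t,\tau}|\le\|F\|_1$. For a null density and $z\in H$, the integral over $a$ is a constant times $M_z(\varphi b)^{-r\xi-it/\varphi}$. So $F_{t,\tau}\in\mathcal U_{r-1+i\tau}$, and by \eqref{ode} and \eqref{P}, $PF_{t,\tau}=0$ wherever $z_1=\dots=z_6$. Theorem \ref{est} allows us to pass to limits in $L^1$, which gives the following.

\begin{itemize}
\item[($**$)] For every $F\in\mathcal V$, the function $F_{t,\tau}$ agrees almost everywhere on $Z^*$ with a smooth function, and $PF_{t,\tau}=0$ on $Z^*\cap\{z_1=\dots=z_6\}$.
\end{itemize}

\step{Part (a).}
Differentiating $\E_\vartheta h=0$ gives $\mathcal E_\vartheta\subset\mathcal S_\vartheta^\perp$. Conversely, let $g\in L_0^2(P_\vartheta)$ be orthogonal to $\mathcal E_\vartheta$, and let $f=e^\ell$ be the density of $\log X$. Then $F(y)=\sum_jg(y_j)\prod_lf(y_l)$ lies in $\mathcal V$. The null family is translation invariant, so $F^\chi(y)=\int\chi(s)F(y-s\one)\,ds$ also lies in $\mathcal V$, for every $\chi\in C_c^\infty(\R)$.

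The function $F^\chi$ is a Schwartz function. Indeed, in the $j$th term a derivative in $y_j$ can be exchanged for derivatives of $\chi$ and of the other factors, and $gf$ has finite moments of all orders. We may thus differentiate under the integral in ($**$) and obtain
\[
\iint(PF^\chi)(a\one+bz^*)\,e^{ita}\,b^{r+4+i\tau}\,da\,db=0\qquad\text{for all real }t,\tau .
\]
By Fourier uniqueness the integrand vanishes. Letting $b\to0$ gives $(PF^\chi)(a\one)=0$. By linearizing \eqref{P}, we see that this function of $a$ is the convolution of $\chi$ with the distribution $4f^r\ell''\,(\partial-\varphi)^2g''$. This formula holds for smooth $g$, and it extends to locally integrable $g$ by continuity.

Since $\chi$ is arbitrary and $\ell''\ne0$, we get $(\partial-\varphi)^2g''=0$. So $g$ lies in the span of $1$, $y$, $e^{\varphi y}$ and $ye^{\varphi y}$. Having mean zero, it is a linear combination of the scores.

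\step{Part (b).}
Let $g$ be the density of $\log X$, so that $F=g^{\otimes r}\in\mathcal V$. The function $u=F_{0,0}$, regarded on $\R^r$, does not change when a multiple of $\one$ is added to $z$. We may therefore shift $z^*$ so that its twelve equal coordinates are zero. By ($**$), $u$ is smooth near $z^*$.

Let $\chi_\epsilon$ be an even, nonnegative, compactly supported mollifier, put $g_\epsilon=g*\chi_\epsilon$, and fix a small $\epsilon_0$. Integrating $u$ against $\chi_\epsilon^{(k)}(z_1)\chi_\epsilon^{(k)}(z_2)\prod_{j>2}\chi_{\epsilon_0}(z_j-z_j^*)$ shows that
\[
\iint\{g_{b\epsilon}^{(k)}(a)\}^2\prod_{j>2}g_{b\epsilon_0}(a+bz_j^*)\,b^{r-2+2k}\,da\,db
\]
stays bounded as $\epsilon\to0$. The product is continuous and positive, because $g>0$ almost everywhere. By Fatou's lemma, $g^{(k)}$ is locally square integrable for every $k$. So $g$ is smooth.

Now apply $P$ in $z_1,\dots,z_6$ and again in $z_7,\dots,z_{12}$, and mollify these twelve variables at scale $\epsilon$. By ($**$),
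\[
\iint\{\mathcal P(g_{b\epsilon})(a)\}^2\prod_{j>12}g_{b\epsilon_0}(a+bz_j^*)\,b^{r+10}\,da\,db\longrightarrow0 .
\]
Hence $\mathcal P(g)=0$. On each component of $\{g>0\}$ the function $\ell=\log g$ solves \eqref{ode}, so $\ell''=Ce^{\varphi y}$ for some real $C$ and $\varphi$. Such an $\ell$ stays finite at a finite endpoint, so the component is all of $\R$. Integrability leaves only the normal densities and $\ell=\alpha y-\gamma e^{\varphi y}+\text{const}$ with $\gamma>0$ and $\alpha\varphi>0$. \qed

\bigskip\noindent{\sc Proof of Theorem \ref{main}:}
Combine Proposition \ref{cal} with Theorem \ref{zero}. This gives (a), (c), and the convergence in (b) under $P_\vartheta$. Since $p_n$ is uniform, the $P_\vartheta$--probability that the two tests disagree at level $\alpha$ also tends to zero. Both statements carry over to contiguous alternatives. The last assertion follows from Proposition \ref{mincf}. \qed

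\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barber, R.F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. {\it Ann. Statist.} 50, 2514--2544.
\item Corless, R.M. and Jeffrey, D.J. (2002). The Wright $\omega$ function. {\it Lecture Notes in Comput. Sci.} 2385, 76--89.
\item David, F.N. and Johnson, N.L. (1948). The probability integral transformation when parameters are estimated from the sample. {\it Biometrika} 35, 182--190.
\item Desgagn\'e, A. and Ouimet, F. (2025). Omnibus goodness-of-fit tests for univariate continuous distributions based on trigonometric moments. arXiv:2507.18591.
\item Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. {\it Ann. Statist.} 1, 279--290.
\item Falk, M. and Stupfler, G. (2021). The min-characteristic function: characterizing distributions by their min-linear projections. {\it Sankhy\=a A} 83, 254--282.
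\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} 19, 293--325.
\item Khmaladze, E.V. (1981). Martingale approach in the theory of goodness-of-fit tests. {\it Theory Probab. Appl.} 26, 240--257.
\item Koning, N.W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.
\item Linnik, Yu.V. (1968). {\it Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\item Lockhart, R.A., O'Reilly, F.J. and Stephens, M.A. (2007). Use of the Gibbs sampler to obtain conditional tests, with applications. {\it Biometrika} 94, 992--998.
\item Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
\item Matsui, M. and Meintanis, S. (2023). MLE-equivariance, data transformations and invariant tests of fit. arXiv:2307.03429.
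\item Mattner, L. (1996). Complete order statistics in parametric models. {\it Ann. Statist.} 24, 1265--1282.
\item McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. {\it Ann. Probab.} 2, 620--628.
\item Meintanis, S., Milo\v sevi\'c, B. and Jim\'enez--Gamero, M.D. (2023). Goodness-of-fit tests based on the min-characteristic function. arXiv:2310.12348.
\item Prentice, R.L. (1974). A log gamma model and its maximum likelihood estimation. {\it Biometrika} 61, 539--544.
\item Stacy, E.W. and Mihram, G.A. (1965). Parameter estimation for a generalized gamma distribution. {\it Technometrics} 7, 349--358.
\item van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. {\it J. R. Stat. Soc. B} 86, 1--27.
\item Wijsman, R.A. (1958). Incomplete sufficient statistics and similar tests. {\it Ann. Math. Statist.} 29, 1028--1045.
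\item Zalcman, L. (1975). A heuristic principle in complex function theory. {\it Amer. Math. Monthly} 82, 813--817.
\end{list}}

\end{document}
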